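# Correct-by-Design Control of Stochastic Multi-agent Systems with Smooth Noise: a Correction Logarithmic in Team Size and Tensor Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor tree computes the satisfaction probability of a temporal specification on an abstraction of $N$ decoupled agents as a sum of $R$ rank-one terms. To transfer this value to the concrete system, Wang, Liu, Sun and Haesaert subtract a correction of order up to $\mu NT$, where $T$ is the horizon and $\mu$ is the one-step error of an agent. For grid abstractions of Lipschitz agents with Gaussian or similarly smooth additive noise, we prove that $3\mu\sqrt{T\log(2NR)}$ suffices, with the same tree and policy. The result holds for a refinement of stochastic simulation relations based on Rényi divergences, and its general form contains their a-posteriori bound. For this relation, the order is optimal whenever $\log(2NR)\le N$. For uniformly mixing agents with bounded likelihood ratios, the correction depends on $N$ and $T$ only through $R$. For weakly interacting agents, the bound holds with $T$ in place of $\sqrt T$.

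## 1. Introduction

Abstraction-based synthesis designs a controller on a finite model and then corrects its satisfaction probability for the abstraction error. For a team of agents, both steps must scale with the size of the team. Tensor trees (Wang et al., 2025a; Qiu et al., 2026) address the first step by storing one vector per agent for each accepting run of the specification automaton.

Wang et al. (2025b) address the second step, using the stochastic simulation relations of Haesaert and Soudjani (2021). If agent $i$ leaves its relation with probability at most $\delta_i$ per step, their Theorem 1 subtracts $1-\prod_i(1-\delta_i)$ for each step before acceptance. Their Theorem 2 subtracts $\delta_i$ from every factor of every vertex. In both cases, the accuracy of each agent's abstraction must improve in proportion to $N$.

Wang et al. (2026) obtain tighter values by minimizing each factor over the ambiguity set of a robust Markov decision process (RMDP). This still charges every vertex its own worst case, although these cases generally cannot occur together. Factored interval models (Mathiesen et al., 2024) avoid that loss, but they store a value function on the joint state space.

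**Contributions.** We prove a constraint that links the concrete probabilities of all vertices. It uses a simulation relation with an additional parameter $\mu$, which is available for smooth additive noise (Proposition 1). The constraint has the following consequences.

- Theorem 1 generalizes the a-posteriori bound of Wang et al. (2025b). When the whole error is carried by $\mu$, the correction is at most $3\mu\sqrt{T\log(2NR)}$.
- Theorem 2 shows that this order is optimal when $\log(2NR)\le N$. No such bound follows from the numbers $\delta_i$ alone.
- Proposition 3 strictly raises the RMDP-tree bound whenever its vertex values violate the constraint. Section 6 gives instances on which all three earlier tree bounds become trivial while ours tends to $1/4$.
- Theorems 3 and 4 treat uniformly mixing agents and weakly interacting agents.

Several ideas come from other fields. Our closeness condition and its composition rule are those of zero-concentrated differential privacy (Bun and Steinke, 2016), and liftings for Rényi divergences appear in Sato et al. (2019). That a short transcript reveals little about a small perturbation of many independent sources is the principle behind Braverman et al. (2016) and Barnes et al. (2019). The factor $\sqrt{\log R}$ has a precedent for decision trees (O'Donnell and Servedio, 2007), and $\sqrt{\log N}$ has one in Nazarov's bound for polytopes (see Klivans et al., 2008). The inequality proved here counts only accepting runs, allows feedback from the automaton, and is explicit in the values stored in the tree.

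## 2. Framework and approach

### 2.1 Notations

All spaces are Polish, and all maps and kernels are Borel measurable. Logarithms are natural, $|\cdot|$ is the Euclidean norm on vectors, and $\Phi$ is the standard normal distribution function.

### 2.2 System models

There are $N\ge2$ agents. Agent $\mathbf M^i$ is a general Markov decision process with state space $\mathbb X_i$, kernel $\mathbb T_i(\cdot\,|\,x_i,u_i)$, initial state $x_{i,0}$ and output map $g_i$. The joint kernel is the product of the $\mathbb T_i$, except in Section 5.3. The main example is
$$x_i^+=f_i(x_i,u_i)+w_i,\qquad y_i=g_i(x_i),\tag{1}$$
with disturbances independent across agents and time. Each agent has a finite abstraction $\hat{\mathbf M}^i$ with state space $\hat{\mathbb X}_i$, kernel $\hat{\mathbb T}_i$ and initial state $\hat x_{i,0}$.

### 2.3 Specification

Each agent has its own atomic propositions, evaluated on its output. The specification is a deterministic finite automaton (DFA) with accepting mode $q_f$. Its transitions carry *guards* $\alpha=\alpha^1\wedge\dots\wedge\alpha^N$, where $\alpha^i$ is a possibly empty conjunction of literals of agent $i$. Guards leaving the same mode are mutually exclusive. Let $\bar q_0$ be the mode reached on the letter of the concrete initial state. We assume $\bar q_0\ne q_f$.

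On the abstraction, a guard is represented by a rectangle $G(\alpha)=\prod_iG_i(\alpha)$ with $G_i(\alpha)\subset\hat{\mathbb X}_i$. Rectangles of guards leaving the same mode must be disjoint. A *decoupled policy* $\pi$ selects $\hat u_i=\pi_i[t](\hat x_i,q)$ from the time, the agent's abstract state and the mode.

### 2.4 Problem statement and approach

**Problem statement.** *Given a decoupled policy $\pi$ and a horizon $T\ge1$, construct a concrete strategy $\mathbf C_\pi$. Bound from below the probability $\mathbb P_{\rm sat}$ that the DFA reaches $q_f$ on the concrete outputs at times $0,\dots,T$, using the tensor tree of $\pi$.*

Our approach is to extrapolate each abstract agent in the direction opposite to its concrete counterpart. If the concrete system lost much probability, the extrapolated system would gain much more, up to a second-order term controlled by $\log R$. Since its total mass is close to one, the loss must be small.

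## 3. Simulation relations for multi-agent systems

### 3.1 Approximate simulation relations

**Definition 1 (Closeness).** Probability measures $P$ and $\tilde P$ are *$\mu$-close* if $\tilde P=\ell P$ for a positive density $\ell$ with
$$\mathbb E_P[\ell^r]\le e^{r(r-1)\mu^2/2}\qquad\text{for all real } r\notin(0,1).$$

This notion is symmetric, because $\mathbb E_{\tilde P}[\ell^{-r}]=\mathbb E_P[\ell^{1-r}]$. By Jensen's inequality, it is preserved under measurable maps.

**Definition 2 ($(\delta,\mu)$-simulation).** We write $\hat{\mathbf M}^i\preceq^{\delta,\mu}\mathbf M^i$ if there are a relation $\mathscr R_i\subset\hat{\mathbb X}_i\times\mathbb X_i$, a possibly randomized interface $\mathcal U_i(\hat u,\hat x,x)$, and a kernel $\mathbb W_i(\cdot\,|\,\hat u,\hat x,x)$ on $\hat{\mathbb X}_i\times\mathbb X_i$ such that:

- **A1.** $(\hat x_{i,0},x_{i,0})\in\mathscr R_i$.
- **A2.** If $(\hat x,x)\in\mathscr R_i$ and $\hat x\in G_i(\alpha)$, then $g_i(x)$ satisfies $\alpha^i$.
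- **A3.** For all $\hat u$ and $(\hat x,x)\in\mathscr R_i$, we have $\mathbb W_i(\mathscr R_i)\ge1-\delta$. The second marginal of $\mathbb W_i$ is $\mathbb T_i(\cdot\,|\,x,\mathcal U_i(\hat u,\hat x,x))$, and its first marginal is $\mu$-close to $\hat{\mathbb T}_i(\cdot\,|\,\hat x,\hat u)$.

An $(\epsilon,\delta)$-relation of Wang et al. (2025b) is a $(\delta,0)$-simulation when the sets $G_i(\alpha)$ are given by their $\epsilon$-robust indicators. The next proposition moves the error from $\delta$ to $\mu$. Its shift $d$ is the coupling compensator of van Huijgevoort and Haesaert (2022).

**Proposition 1 (Smooth noise).** *In (1), let $w_i$ have a positive density $p$ such that $\log p(w)+|w|^2/(2\varsigma^2)$ is convex. Let the abstraction be $\hat x^+=F(\hat x,\hat u,w_i)$, and let $\mathscr R_i$ satisfy A1 and A2. Suppose there are an interface $u$ and a shift $d$, both functions of $(\hat u,\hat x,x)$, with $|d|\le\varsigma\mu$ and*
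$$\big(F(\hat x,\hat u,w+d),\ f_i(x,u)+w\big)\in\mathscr R_i$$
*for all $w$, $\hat u$ and $(\hat x,x)\in\mathscr R_i$. Then $\hat{\mathbf M}^i\preceq^{0,\mu}\mathbf M^i$.*

*Proof.* Let $\mathbb W_i$ be the law of the displayed pair. A convex function lies above its secant outside the secant's endpoints. For $r\notin(0,1)$, this gives the standard estimate
$$p(w-d)^r\,p(w)^{1-r}\le p(w-rd)\,e^{r(r-1)|d|^2/(2\varsigma^2)}.$$
Integration shows that the laws of $w_i$ and $w_i+d$ are $\mu$-close. So are their images under $F(\hat x,\hat u,\cdot)$. ∎

The hypothesis on $p$ covers Gaussian noise with covariance at least $\varsigma^2I$, and logistic and Student noise for suitable $\varsigma$.

**Grid abstractions.** Let $f_i$ be $\Lambda$-Lipschitz in the state. Partition a bounded domain containing $x_{i,0}$ into cells, each within distance $\eta$ of its representative. Let $F$ return the cell of $f_i(\hat x,\hat u)+w$, or an absorbing exit state if this point is outside the domain. Relate each cell to its points, and the exit state to all points. Let $G_i(\alpha)$ consist of the cells on which $\alpha^i$ holds throughout.

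Proposition 1 then applies with $u=\hat u$ and $d=f_i(x,\hat u)-f_i(\hat x,\hat u)$, taking $d=0$ at the exit state. It gives
$$\delta_i=0,\qquad \mu=\Lambda\eta/\varsigma.\tag{2}$$
For $\mathcal N(0,\varsigma^2I)$ noise, the usual maximal coupling for the same relation gives $\delta_i=2\Phi(\mu/2)-1\approx0.4\mu$ instead.

### 3.2 Control refinement

Suppose that $\hat{\mathbf M}^i\preceq^{\delta_i,\mu}\mathbf M^i$ for all $i$, and put $\boldsymbol\delta=1-\prod_i(1-\delta_i)$. Outside $\mathscr R_i$, redefine $\mathbb W_i$ as the product of the abstract and concrete kernels. The conditions on the marginals in A3 then hold everywhere.

The strategy $\mathbf C_\pi$ stores $(\hat x,q)$, initially $(\hat x_0,\bar q_0)$. At time $t$ it does the following.

1. It computes $\hat u_i=\pi_i[t](\hat x_i,q)$ and applies the interface.
2. It observes $x_i'$ and draws $\hat x_i'$ from $\mathbb W_i$ conditioned on $x_i'$.
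3. It advances $q$ along the guard $\alpha$ with $\hat x'\in G(\alpha)$.

After acceptance, or if there is no such guard, it stops updating $q$ and uses fixed abstract inputs. Given the past, the pairs $(\hat x_i',x_i')$ are independent with laws $\mathbb W_i$.

## 4. Tensor trees and a-posteriori correction

### 4.1 Tensor trees

An *accepting run* is a sequence of guards $z=(\alpha_1,\dots,\alpha_m)$ that starts in $\bar q_0$ and first reaches $q_f$ at step $m=|z|\le T$. These runs are the $\bar q_0$-labelled vertices of the tensor tree.

Drive $\hat{\mathbf M}^i$ by $\pi_i$, using the sequence of modes of $z$. Let $v_i(z)$ be the probability of the event
$$A_i^z=\{\hat x_i[t]\in G_i(\alpha_t)\text{ for }t=1,\dots,|z|\}.$$
The value of the vertex at $\hat x_0$ is $v(z)=\prod_iv_i(z)$. Fix any nonempty set $\mathcal Z$ of accepting runs with $v(z)>0$, so that pruning is allowed, and put
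$$R=|\mathcal Z|,\qquad V=\sum_{z\in\mathcal Z}v(z).$$

Let $E_z$ be the event that $\mathbf C_\pi$ follows $z$. These events are disjoint. On $E_z$ the modes are fixed, and both the kernels and the guard indicators factorize over the agents. Hence
$$\tilde v(z):=\mathbb P(E_z)=\prod_i\tilde v_i(z),$$
where $\tilde v_i(z)$ is the probability of $A_i^z$ under the kernel $\mathbb W_i$ driven by the modes of $z$. It is positive because the densities in A3 are positive. The same argument for the abstract system shows that $V\le1$.

### 4.2 A constraint linking the vertices

Given $\sigma>0$ and $\lambda$ with $4\sigma^2\le\lambda\le1/2$, define
$$a=\frac1{4\lambda},\qquad \beta=1+\frac{\sigma^2}{\lambda},\qquad \rho=\frac{\sigma^2}{\lambda}\,N e^{-\lambda^2/(2\sigma^2)}.\tag{3}$$
The proofs also use
$$k=\frac{(\beta-1)(1+a)}2,\qquad s=a+k,\qquad r=\frac{\lambda}{\sigma^2},\qquad c_0=\frac{s\,e^{\lambda(1-r)}}{2r},$$
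and the convex function
$$\psi(\ell)=1-s\big(\min\{\ell,e^\lambda\}-1\big).$$
This function performs the extrapolation described in Section 2.4.

**Lemma 1 (One factor).**

*(i) For $\ell>0$ we have $0<\psi(\ell)\le1-s(\ell-1)+c_0\ell^r$. Moreover, $c_0e^{r(r-1)\sigma^2/2}\le a\rho/N$.*

*(ii) Let $P$ and $\tilde P=\ell P$ be $\sigma$-close, and let $f$ take values in $[0,1]$. If $p=\mathbb E_Pf>0$ and $\tilde p=\mathbb E_{\tilde P}f$, then*
$$p^{\beta(1+a)}\,\tilde p^{-a}\le\mathbb E_P[\psi(\ell)f].$$

The proof is in the Appendix. Part (ii) has no additive error and no constant factor, so it can be multiplied over any number of agents.

**Proposition 2 (Vertex constraint).** *Let $\hat{\mathbf M}^i\preceq^{\delta_i,\mu}\mathbf M^i$ for all $i$, with $\mu>0$. For $\sigma=\mu\sqrt T$ and $4\sigma^2\le\lambda\le1/2$,*
$$\sum_{z\in\mathcal Z}v(z)^{\beta(1+a)}\,\tilde v(z)^{-a}\le e^{a\rho}.\tag{4}$$

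*Proof.* Let $\ell_i$ be the density of the first marginal of $\mathbb W_i$ with respect to $\hat{\mathbb T}_i$. Then $\mathbb W_i^\circ=\mathbb W_i/\ell_i$ is a probability kernel with first marginal $\hat{\mathbb T}_i$. Let $\mathbb P^\circ$ be the law of the closed loop with every $\mathbb W_i$ replaced by $\mathbb W_i^\circ$. Let $L_i[t]$ be the product of the values of $\ell_i$ over the first $t$ steps, and define
$$S_i[t]=1-s(L_i[t]-1)+c_0\,e^{(T-t)r(r-1)\mu^2/2}L_i[t]^r,\qquad 0\le t\le T.$$
Lemma 1(i) gives $S_i[t]\ge\psi(L_i[t])>0$ and $S_i[0]\le1+a\rho/N$.

Under $\mathbb P^\circ$, the next value of $\ell_i$ has conditional mean $1$ and conditional $r$-th moment at most $e^{r(r-1)\mu^2/2}$. Thus $S_i$ is a supermartingale for the joint history. The agents' next steps are conditionally independent, so $\prod_iS_i$ is a positive supermartingale. Stopping it at time $|z|$ on $E_z$, and at $T$ if no $E_z$ occurs, yields
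$$\sum_{z\in\mathcal Z}\mathbb E^\circ\Big[\mathbf 1_{E_z}\prod_i\psi(L_i[|z|])\Big]\le e^{a\rho}.\tag{5}$$

Fix $z$. Let $P_i^z$ and $\tilde P_i^z$ be the laws of the first $|z|$ steps of pair $i$ under $\mathbb W_i^\circ$ and $\mathbb W_i$, both driven by the modes of $z$. Then $\tilde P_i^z=L_i[|z|]P_i^z$. Conditioning step by step shows that these laws are $\mu\sqrt{|z|}$-close, hence $\sigma$-close. Also, $P_i^z(A_i^z)=v_i(z)$ and $\tilde P_i^z(A_i^z)=\tilde v_i(z)$.

The term of $z$ in (5) equals $\prod_i\mathbb E_{P_i^z}[\psi(L_i[|z|])\mathbf 1_{A_i^z}]$. Applying Lemma 1(ii) to each factor gives (4). ∎

### 4.3 A-posteriori corrected satisfaction probability

**Theorem 1 (Rank-corrected satisfaction probability).** *Let the agents be decoupled, with $\hat{\mathbf M}^i\preceq^{\delta_i,\mu}\mathbf M^i$ for all $i$ and $\mu>0$. Let $\pi$ be a decoupled policy, and put $\sigma=\mu\sqrt T$.*

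*(a) For every $\lambda$ with $4\sigma^2\le\lambda\le1/2$, the strategy $\mathbf C_\pi$ satisfies*
$$\mathbb P_{\rm sat}\ge B_T-\boldsymbol\delta\sum_{j=0}^{T-1}(1-B_j),\qquad B_j=e^{-\rho}\Big(\sum_{z\in\mathcal Z,\ |z|\le j}v(z)^{1+\sigma^2/\lambda}\Big)^{1+4\lambda}.\tag{6}$$

*(b) If all $\delta_i=0$, then*
$$\mathbb P_{\rm sat}\ge V-3\mu\sqrt{T\log(2NR)}.\tag{7}$$

*Proof.* (a) Put $\tilde V_j=\sum_{|z|\le j}\tilde v(z)$. Hölder's inequality and (4) give
$$\sum_{|z|\le j}v(z)^\beta=\sum_{|z|\le j}\big(v(z)^{\beta(1+a)}\tilde v(z)^{-a}\big)^{\frac1{1+a}}\,\tilde v(z)^{\frac a{1+a}}\le\big(e^{\rho}\tilde V_j\big)^{\frac a{1+a}}.\tag{8}$$
Since $(1+a)/a=1+4\lambda$, we obtain $\tilde V_j\ge B_j$.

The rest is the hitting-time argument of Haesaert and Soudjani (2021). Let $H=|z|$ on $E_z$, and $H=\infty$ if no $E_z$ occurs. Let $D$ be the first time some pair is outside its relation. By A2, the concrete word is accepted if $H\le T$ and $D>H$. The event $\{H\ge j,\ D\ge j\}$ is determined at time $j-1$, so A3 gives
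$$\mathbb P(D=j,\ H\ge j)\le\boldsymbol\delta\,\mathbb P(H\ge j)=\boldsymbol\delta(1-\tilde V_{j-1}).$$
Hence $\mathbb P_{\rm sat}\ge\tilde V_T-\boldsymbol\delta\sum_{j<T}(1-\tilde V_j)$, which implies (6).

(b) For $u\in[0,1]$ and $\theta\ge1$, we have $u^\theta\ge u-(\theta-1)u\log(1/u)$ and $u\log(1/u)\le1/e$. Jensen's inequality gives $\sum_zv(z)\log(1/v(z))\le V\log(R/V)\le\log R+1/e$. Therefore
$$\sum_zv(z)^\theta\ge V-(\theta-1)\Big(\log R+\frac1e\Big),\qquad e^{-\rho}u^{1+4\lambda}\ge u-\frac{4\lambda}e-\rho.\tag{9}$$

We may assume $3\sigma\sqrt{\log(2NR)}<1$, since (7) is otherwise trivial. Put $\omega=\sqrt{2\log(2NR)}$ and $\lambda=\sigma\omega$. Then $\lambda<1/2$ and $\omega^2>2$, so $4\sigma^2=4\lambda^2/\omega^2\le\lambda$. Moreover, $\beta-1=\sigma/\omega$ and $\rho\le\sigma/(2\omega)$. Using (9) and $1/e+1/2<\log(2N)$,
$$V-B_T\le\frac\sigma\omega\Big(\log R+\frac1e+\frac12\Big)+\frac{4\sigma\omega}e\le\Big(\frac12+\frac4e\Big)\sigma\omega\le3\sigma\sqrt{\log(2NR)}.\qquad∎$$

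**Remark 1.** A $(\delta_i,0)$-simulation is a $(\delta_i,\mu)$-simulation for every $\mu>0$. Take $\lambda=\sqrt\sigma$ and let $\mu\to0$. Then $B_j\to\sum_{|z|\le j}v(z)$, and (6) becomes Theorem 1 of Wang et al. (2025b).

**Remark 2.** By (2) and (7), a cell radius
$$\eta=\frac{\varsigma\Delta}{3\Lambda\sqrt{T\log(2NR)}}$$
keeps the correction below $\Delta$. With maximal coupling, the earlier bound needs $\eta$ of order $\varsigma\Delta/(\Lambda NT)$ when acceptance takes order $T$ steps. Invariance specifications have $R=1$. In general $R\le m^T$ if each mode has at most $m$ guards that do not lead to a rejecting sink.

### 4.4 Optimality

Information beyond $\delta_i$ is necessary for (7). Let each abstract agent always be safe, and let concrete agent $i$ fail with probability $\delta_i$ per step. For invariance, $V=R=1$, while $\mathbb P_{\rm sat}=\prod_i(1-\delta_i)^T$.

When all $\delta_i=0$, ordinary composition provides a baseline. The laws $\mathbb P$ and $\mathbb P^\circ$ are $\mu\sqrt{NT}$-close, so Pinsker's inequality gives
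$$\mathbb P_{\rm sat}\ge V-\tfrac12\mu\sqrt{NT}.\tag{10}$$
Together, (7) and (10) give the exact worst-case order for all parameter values.

**Theorem 2 (Matching lower bound).** *There is an absolute constant $c>0$ with the following property. For all $N\ge2$, $T,R\ge1$ and $\mu>0$, there are input-free agents, finite abstractions with $\hat{\mathbf M}^i\preceq^{0,\mu}\mathbf M^i$, and a DFA with at most $R$ accepting runs, such that*
$$V-\mathbb P_{\rm sat}\ge c\min\Big\{1,\ \mu\sqrt{T\min\{N,\log(2NR)\}}\Big\}.$$

The proof is in the Appendix.

## 5. Robust tensor trees

### 5.1 Raising vertex-wise bounds

For a grid abstraction, the RMDP tree of Wang et al. (2026) minimizes each factor over ambiguity sets that contain the concrete cell-transition laws. By backward induction, its vertex values $\underline v(z)$ satisfy $\underline v(z)\le\tilde v(z)$. Their sum can be larger or smaller than (6), and the two methods can be combined.

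**Proposition 3 (Raised vertex values).** *In the setting of Proposition 2, let all $\delta_i=0$ and $0\le\underline v(z)\le\tilde v(z)$. For $c>0$, put $m_z=\max\{\underline v(z),\,c\,v(z)^\beta\}$. If*
$$\sum_zv(z)^{\beta(1+a)}m_z^{-a}\ge e^{a\rho},\tag{11}$$
*then $\mathbb P_{\rm sat}\ge\sum_zm_z$. If $\underline v$ violates (4) when substituted for $\tilde v$, with $0^{-a}=\infty$, then some such $c$ gives $\sum_zm_z>\sum_z\underline v(z)$.*

*Proof.* The function $y\mapsto y+a^{-1}(c\,v(z)^\beta)^{1+a}y^{-a}$ is convex and minimal at $c\,v(z)^\beta$. Over $y\ge\underline v(z)$, it is therefore minimal at $m_z$. Compare its values at $\tilde v(z)$ and $m_z$ and sum over $z$. By (4) and (11), this gives $\sum_z\tilde v(z)\ge\sum_zm_z$. Since all $\delta_i=0$, we have $\mathbb P_{\rm sat}\ge\sum_z\tilde v(z)$.

For the last claim, the left side of (11) is continuous in $c$, exceeds $e^{a\rho}$ for small $c$, and tends to $0$ as $c\to\infty$. At a point of equality, $m\ge\underline v$ and $m\ne\underline v$. ∎

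### 5.2 Uniformly mixing agents

Let $\hat{\mathbb X}_i^*$ be a set of abstract states containing $\hat x_{i,0}$ and all sets $G_i(\alpha)$. For $\kappa\in(0,1]$, call the abstraction *$\kappa$-mixing* if some positive function $\nu_i$ satisfies
$$\kappa\,\nu_i(\hat x')\le\hat{\mathbb T}_i(\hat x'|\hat x,\hat u)\le\nu_i(\hat x')\qquad\text{for all }\hat x,\hat x'\in\hat{\mathbb X}_i^*\text{ and all }\hat u.$$

**Theorem 3 (Correction under uniform mixing).** *In the setting of Theorem 1, let all $\delta_i=0$ and all abstractions be $\kappa$-mixing. Suppose the densities in A3 satisfy $|\log\ell_i|\le b$, with $b>0$. Then*
$$\mathbb P_{\rm sat}\ge V-\frac{12\,b}{\kappa}\sqrt{1+\log R}.$$

The proof is in the Appendix.

As an example, take identical Lipschitz agents (1) with nondegenerate Gaussian noise, a fixed finite input set and a fixed bounded domain. The Gaussian transition density is bounded above and below on the domain. Its logarithm, and that of the exit probability, are Lipschitz in the mean on bounded sets. For cells of positive volume, $\kappa$ is thus independent of the grid and $b=O(\eta)$. The correction is $O(\eta\sqrt{1+\log R})$, uniformly in $N$ and $T$, although the constant is large for wide domains.

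### 5.3 Weakly interacting agents

**Theorem 4 (Errors depending on the joint history).** *Let $\hat x[t]$ be any process started at $\hat x_0$, with modes and abstract inputs generated by a decoupled policy as in Section 3.2. Suppose that, given the entire past, the states $\hat x_i[t+1]$ are independent, with laws $\mu$-close to $\hat{\mathbb T}_i(\cdot\,|\,\hat x_i[t],\hat u_i[t])$, where $\mu>0$. Then the process follows a run in $\mathcal Z$ with probability at least*
$$V-3\mu T\sqrt{\log(2NR)}.$$

*Proof.* We may assume that the correction is less than $1$. Use (3) with $\sigma=\mu$ and $\lambda=\mu\omega$, where $\omega=\sqrt{2\log(2NR)}$. As in Theorem 1(b), this choice is admissible and $\rho\le\mu/(2\omega)$.

Let $Y_z[t]$ be the probability that $z$ is followed if the history up to time $t$ is continued with the abstract kernels. Then $Y_z[0]=v(z)$, $Y_z[T]=\mathbf 1_{E_z}$, and $\sum_zY_z[t]\le1$ for every history. Given the history at time $t$, $Y_z[t+1]$ is a product of $[0,1]$-valued functions of the states $\hat x_i[t+1]$. Its mean under the abstract kernels is $Y_z[t]$.

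Fix $\theta\ge1$. Let $p_z$ and $\tilde p_z$ be the abstract and true conditional means of $Y_z[t+1]^\theta$. Apply Lemma 1(ii) to each factor, sum over $z$, and use Lemma 1(i):
$$\sum_{z:\,p_z>0}p_z^{\beta(1+a)}\tilde p_z^{-a}\le\prod_i\mathbb E_{\hat{\mathbb T}_i}[\psi(\ell_i)]\le e^{a\rho}.$$
Jensen's inequality gives $p_z\ge Y_z[t]^\theta$. Hölder's inequality as in (8), followed by (9), now yields
$$\sum_z\tilde p_z\ge\sum_zY_z[t]^{\theta\beta}-\frac{4\lambda}e-\rho.$$
Iterating with $\theta=1,\beta,\dots,\beta^{T-1}$ gives
$$\sum_z\mathbb P(E_z)\ge\sum_zv(z)^{\beta^T}-T\Big(\frac{4\lambda}e+\rho\Big).$$

Here $T\mu/\omega<0.18$, so $\beta^T-1\le1.1\,T\mu/\omega$. By (9), the total loss is at most $(0.55+4/e)T\mu\omega\le3\mu T\sqrt{\log(2NR)}$. ∎

The theorem applies to $x_i^+=f_i(x_i,u_i)+c_i(x,u)+w_i$ with independent noises as in Proposition 1 and bounded interactions $c_i$. Use the grid abstraction of the dynamics without $c_i$, and include $c_i$ in the shift $d$. Then $\mu=(\Lambda\eta+\max_i\sup|c_i|)/\varsigma$, and the tree of the decoupled model certifies the interacting system.

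## 6. Benchmarking

Both comparisons are analytical.

### 6.1 System size scalability

Take $x_i^+=0.9x_i+0.7u_i+w_i$ with standard normal noise, and divide $[-10,10]$ into $1000$ equal cells. Then $\mu=0.009$. Let $T=20$, and suppose the tree returns $V=0.9$ with $R\le476$, the largest rank reported by Wang et al. (2025b).

Use $\sum_zv(z)^\beta\ge R^{1-\beta}V^\beta$ and $\lambda=0.22$ in (6). This gives $\mathbb P_{\rm sat}>0.74$ for every $N\le10^6$.

Maximal coupling for the same relation gives $\delta_i\approx0.0036$, so $\boldsymbol\delta>0.97$ already at $N=1000$. The earlier a-posteriori bound is then negative. The earlier robust tree is at most $(1-\boldsymbol\delta)V<0.03$, because each factor loses at least a fraction $\delta_i$.

### 6.2 Separation from vertex-wise robust trees

Let $T=1$ and $x_i^+=1+\operatorname{sat}(x_i)+w_i$, where $\operatorname{sat}$ clips to $[-\mu,\mu]$, the noise is standard normal, and $x_{i,0}\in[-\mu,\mu]$. Let $\mu\to0$, with $n\sim\mu^{-3/2}$ odd and $N=\lceil\mu^{-3}\rceil$.

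For $i\le n$, the proposition $p_i$ means $x_i\le1$. For $i>n$ it means $x_i\le1+\xi$, where $\Phi(\xi)^{N-n}=1/2$. Abstract each agent by the two cells of its proposition, with the transition law of $1+w_i$. Proposition 1 gives a $(0,\mu)$-simulation.

The specification requires, at time $1$, a majority of $p_1,\dots,p_n$ and all of $p_{n+1},\dots,p_N$. Thus $V=1/4$ and $R\le2^{n-1}$.

Every accepting guard fixes more than $n/2$ of the first $n$ propositions. Each of these literals has abstract probability $1/2$ and worst-case probability $\Phi(-\mu)$ over the initial cell. In particular, a $(\delta_i,0)$-simulation with this relation needs $\delta_i\ge1/2-\Phi(-\mu)$ for $i\le n$. The resulting bounds are as follows.

| Method | Certified lower bound as $\mu\to0$ |
|---|---|
| Wang et al. (2025b), Theorem 1 | eventually negative |
| Wang et al. (2025b), Theorem 2 | at most $(2\Phi(-\mu))^{n/2}\to0$ |
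| RMDP tree (Wang et al., 2026) | at most $(2\Phi(-\mu))^{n/2}\to0$ |
| Composition bound (10) | eventually negative |
| Theorem 1 | $1/4-O(\mu^{1/4})$ |

## 7. Conclusions

For decoupled agents in a $(0,\mu)$-simulation, the worst-case correction to a tensor tree has order $\mu\sqrt{T\min\{N,\log(2NR)\}}$, capped at a constant. The correction is computed from values already stored in the tree. The gain relies on Rényi closeness of the transition laws, which generally fails for noise of bounded support. We do not address the choice of policy, and we leave open whether $T$ can be replaced by $\sqrt T$ in Theorem 4.

## Appendix

### Proof of Lemma 1

From $4\sigma^2\le\lambda\le1/2$ we get
$$k=\frac{\sigma^2(1+4\lambda)}{8\lambda^2},\qquad s\lambda\le\frac{11}{32},\qquad s\le\frac{11}8a,\qquad r\ge4.$$
For $x\le\lambda$, we have $e^x-1\le x+0.6x^2$ and $|e^x-1|\le(1+0.6\lambda)|x|$. In particular $s(e^\lambda-1)<1/2$, so $\psi>1/2$.

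**(i)** Write $\psi(\ell)=1-s(\ell-1)+s(\ell-e^\lambda)_+$. Since
$$\max_{u\ge1}\frac{u-1}{u^r}=\frac1r\Big(1-\frac1r\Big)^{r-1}\le\frac1{2r},$$
the last term is at most $c_0\ell^r$. Using $r\sigma^2=\lambda$,
$$c_0e^{r(r-1)\sigma^2/2}=\frac{s\sigma^2}{2\lambda}\,e^{\lambda/2}e^{-\lambda^2/(2\sigma^2)}\le\frac{11}{16}e^{1/4}\,\frac{a\rho}N\le\frac{a\rho}N.$$

**(ii)** We first show that
$$\log\psi(e^x)\ge-sx-\frac k{\sigma^2}x^2\qquad\text{for all }x\in\mathbb R.\tag{12}$$
For $x\le\lambda$, put $y=s(e^x-1)<1/2$. The inequality $\log(1-y)\ge-y-y^2$ gives
$$\log\psi(e^x)\ge-sx-\big(0.6s+s^2(1+0.6\lambda)^2\big)x^2.$$
The coefficient satisfies
$$\lambda^2\big(0.6s+s^2(1+0.6\lambda)^2\big)\le0.21\lambda+0.12(1+1.4\lambda)\le\frac{1+4\lambda}8=\frac{k\lambda^2}{\sigma^2}.$$
For $x\ge\lambda$, the left side of (12) is constant and the right side decreases. This proves (12).

Next put $A=\log(1/p)$ and $\tilde A=\log(1/\tilde p)$. For $\theta>1$, Hölder's inequality and $0\le f\le1$ give the probability-preservation bound (Mironov, 2017)
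$$\tilde p\le e^{(\theta-1)\sigma^2/2}\,p^{1-1/\theta}.$$
If $A>\sigma^2/2$, the choice $\theta=\sqrt{2A}/\sigma$ gives $\sqrt{\tilde A}\ge\sqrt A-\sigma/\sqrt2$. Otherwise this inequality is trivial. By symmetry, $|\sqrt A-\sqrt{\tilde A}|\le\sigma/\sqrt2$, and so
$$(A-\tilde A)^2\le\frac{\sigma^2}2\big(\sqrt A+\sqrt{\tilde A}\big)^2\le\sigma^2(A+\tilde A).$$

Taking $x=A-\tilde A$ in (12), we obtain
$$p\,\psi(\tilde p/p)\ge e^{-A-s(A-\tilde A)-k(A+\tilde A)}=p^{1+s+k}\,\tilde p^{\,k-s}=p^{\beta(1+a)}\tilde p^{-a}.$$
Finally, $\ell$ has mean $\tilde p/p$ under the probability measure $fP/p$. Since $\psi$ is convex, $p\,\psi(\tilde p/p)\le\mathbb E_P[\psi(\ell)f]$. ∎

### Proof of Theorem 2

Let $\lfloor\cdot\rceil$ round to a finite segment of a lattice. With standard normal noise and zero initial states, take
$$\hat x_i^+=\hat x_i+\lfloor w_i\rceil,\qquad x_i^+=x_i+\lfloor w_i+\mu\rceil.$$
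Saturate both systems outside the range reachable in $T$ steps. Equality of states is a $(0,\mu)$-simulation, since $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ are $\mu$-close.

As the segment becomes finer and longer, $\hat x_i[T]/\sqrt T$ and $x_i[T]/\sqrt T$ converge in law to $\mathcal N(0,1)$ and $\mathcal N(\sigma,1)$, where $\sigma=\mu\sqrt T$. It suffices to prove the claim for these limits and then halve $c$. We use two automata, each of which waits until time $T$ and then makes one test. Below, $c_1$ and $c_2$ are positive absolute constants.

*Conjunction.* Require $x_i[T]\le\xi\sqrt T$ for all $i$, where $\Phi(\xi)^N=1/2$. There is one accepting run, and $V=1/2$. We have $\xi>0$ for $N\ge2$, and $\xi\sim\sqrt{2\log N}$ as $N\to\infty$. The function $J=-\log\Phi$ is convex, and
$$-J'(\xi)=\frac{\Phi'(\xi)}{\Phi(\xi)}\ge\xi\,\frac{1-\Phi(\xi)}{\Phi(\xi)}\ge\xi J(\xi).$$
Hence $\mathbb P_{\rm sat}=e^{-NJ(\xi-\sigma)}\le2^{-1-\sigma\xi}$. The gap is at least $c_1\min\{1,\sigma\sqrt{\log N}\}$.

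*Majority.* Let $n=2j+1$ be the largest odd integer not exceeding $\min\{N,1+\log_2R\}$. Require $x_i[T]\le0$ for a majority of $i\le n$. This takes $2^{n-1}\le R$ runs, and $V=1/2$.

With $M(p)=\mathbb P(\mathrm{Bin}(n,p)>n/2)$, we have $\mathbb P_{\rm sat}=M(\Phi(-\sigma))$. For $|p-1/2|\le1/(2\sqrt n)$,
$$M'(p)=n\binom{2j}{j}\big(p(1-p)\big)^j\ge\sqrt{\frac n{2e}},$$
because $\binom{2j}j4^{-j}\ge1/\sqrt{2n}$ and $(4p(1-p))^j\ge e^{-1/2}$. The gap is therefore at least $c_2\min\{1,\sigma\sqrt n\}$.

Finally, $\min\{N,\log(2NR)\}\le2\log N+3n$, so one of the two automata proves the claim. ∎

### Proof of Theorem 3

We use two published facts.

- *(Birkhoff, 1957.)* For positive vectors, let $d_H(\varphi,\tilde\varphi)$ be the maximum minus the minimum of $\log(\tilde\varphi/\varphi)$. A positive matrix $K$ with $K_{xy}K_{x'y'}\ge\kappa^2K_{xy'}K_{x'y}$ for all indices contracts $d_H$ by the factor $\tau=(1-\kappa)/(1+\kappa)$.
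- *(Bun and Steinke, 2016.)* Two probability measures whose density ratio lies in $[e^{-\sigma},e^\sigma]$ are $\sigma$-close.

The first step is a filter-stability argument of the kind used by Le Gland and Oudjane (2004). Fix an agent and a run in $\mathcal Z$. Let $\varphi_t$ and $\tilde\varphi_t$ be the laws of $\hat x_i[t]$ under $\hat{\mathbb T}_i$ and $\mathbb W_i$, driven by the modes of the run and conditioned on its first $t$ guard sets. They have the same support, which lies in $\hat{\mathbb X}_i^*$. Put $d_t=d_H(\varphi_t,\tilde\varphi_t)$ on this support, so that $d_0=0$.

Let $K$ be the abstract transition matrix under the current inputs. The conditional law of $\hat x_i[t+1]$ is $P_i=\varphi_tK$ in the abstract model. Under $\mathbb W_i$, it is a law $\tilde P_i$ that lies entrywise within a factor $e^{\pm b}$ of $\tilde\varphi_tK$.

The mixing condition gives Birkhoff's hypothesis on $\hat{\mathbb X}_i^*$. Restriction to the next guard set and normalization do not increase $d_H$. Thus $d_{t+1}\le\tau d_t+2b$, and so $d_t\le b(1+\kappa)/\kappa$.

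As $\varphi_t$ and $\tilde\varphi_t$ are probability vectors, their ratio lies within $e^{\pm d_t}$. The ratio $\bar\ell_i=\tilde P_i/P_i$ therefore lies within $e^{\pm\sigma}$, where $\sigma=3b/\kappa$. Hence $P_i$ and $\tilde P_i$ are $\sigma$-close.

Put $\lambda=\sigma\sqrt{1+\log R}$. The claimed correction is $4\lambda$, so we may assume $\lambda<1/4$. Then $4\sigma^2\le\sigma\le\lambda$. Since $\bar\ell_i\le e^\lambda$, the function $\psi$ is affine on the range of $\bar\ell_i$, and $\mathbb E_{P_i}\psi(\bar\ell_i)=1$.

Define $v(y)$ and $\tilde v(y)$ for prefixes $y$ of runs in $\mathcal Z$ as in Section 4.1, and put $\Gamma(y)=v(y)^{\beta(1+a)}\tilde v(y)^{-a}$. Sum over the guards $\alpha$ for which $y\alpha$ is again such a prefix. Lemma 1(ii) and disjointness of the rectangles give
$$\sum_\alpha\frac{\Gamma(y\alpha)}{\Gamma(y)}\le\sum_\alpha\prod_i\mathbb E_{P_i}\big[\psi(\bar\ell_i)\mathbf 1_{G_i(\alpha)}\big]\le\prod_i\mathbb E_{P_i}\psi(\bar\ell_i)=1.$$

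The empty prefix has $\Gamma=1$, and no accepting run is a proper prefix of another. By induction, $\sum_{z\in\mathcal Z}\Gamma(z)\le1$, which is (4) with $\rho=0$. Now (8) and (9) give
$$V-\mathbb P_{\rm sat}\le\frac{\sigma^2}\lambda\Big(\log R+\frac1e\Big)+\frac{4\lambda}e\le\Big(1+\frac4e\Big)\lambda\le4\lambda.\qquad∎$$
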